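\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\yb}{\bar y}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Global convergence and oscillations in\\ autocatalytic incoherent feedforward controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sontag proved global convergence for an incoherent feedforward loop that controls a growing population, when the output of the loop decays linearly. We give a necessary and sufficient condition for convergence at all gains and growth rates when the net decay rate is an arbitrary positive, analytic, unbounded function. This proves the four zones of elimination and proliferation in his main autocatalytic example. For Hill exponent two, with autocatalysis that is not self-sustaining and an explicit lower bound on the gain, we show that local stability implies global convergence at each growth rate. This implication fails for every larger exponent. For some parameters, oscillations raise the number of alternating zones to at least six.
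\end{abstract}

\section{Introduction}

We consider an incoherent feedforward loop (IFFL) in feedback with a population $u$:
\begin{subequations}\label{sys}
\begin{align}
\dot x&=-ax+bu,\\
\dot y&=c\,\frac ux-g(y),\\
\dot u&=(\lambda-\kappa y)u .
\end{align}
\end{subequations}
Here $a,b,c,\kappa>0$, $\lambda$ is real, and all solutions have positive initial conditions. We call $g$ \emph{admissible} if it is $C^1$ on $[0,\infty)$, positive and real-analytic on $(0,\infty)$, vanishes at $0$, and tends to $\infty$. The main example is
\begin{equation}\label{hill}
g(y)=\delta y-\frac{Vy^n}{K^n+y^n},\qquad \delta,K>0,\quad V\ge0,\quad n>1 .
\end{equation}
It is admissible exactly when $V<V_n:=\delta K\,n(n-1)^{1/n-1}$, that is, when autocatalysis cannot sustain $y$ without a stimulus. Note that $V_2=2\delta K$.

The model is due to Sontag \cite{S16}. In its immunological reading, developed in \cite{S17}, $u$ is a tumor or pathogen, $y$ an effector response, and $x$ a regulatory population. The main theorem of \cite{S16} concerns $V=0$. It says that $y$ and $p=u/x$ converge to limits independent of the initial state, with $u\to0$ if $b\delta\lambda<ac\kappa$ and $u\to\infty$ if $b\delta\lambda>ac\kappa$. In that case the equations for $(p,y)$ are the undelayed form of the regulated logistic model of Gopalsamy and Weng \cite{GW}. For $V>0$, equilibrium computations and simulations in \cite{S16} predict four alternating zones of elimination and proliferation as $\lambda$ grows. That prediction assumes convergence to equilibrium, and we know of no earlier result that characterizes when the assumption holds.

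Theorem~\ref{t1} shows that, for admissible $g$, convergence holds for all $\kappa$ and $\lambda$ if and only if $e^{by/c}g(y)$ is nondecreasing. Theorem~\ref{t2} treats $n=2$ and $V<2\delta K$ without this condition: under a lower bound on $\kappa$, it finds exactly the values of $\lambda$ at which convergence holds. Proposition~\ref{sharp} shows that the same statement is false for $n>2$, and false without a bound on $\kappa$. Theorem~\ref{t3} gives parameters with at least six zones, in one of which the equilibrium predicts the wrong outcome.

We use the planar reduction of \cite{S16} together with classical tools. Li\'enard forms are common in predator-prey theory \cite{KF,SK}. Our Lyapunov function is a variant of the Volterra-type functions in \cite{Hsu}, and Lemma~\ref{fil} is Filippov's comparison method (see \cite{Z}).

\begin{remark}\label{scale}
In \eqref{hill} one may take $\delta=K=1$, by measuring $y$ in units of $K$ and time in units of $1/\delta$. This replaces $V$, $\kappa$ and $b/c$ by $V/(\delta K)$, $\kappa K/\delta$ and $bK/c$.
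\end{remark}

\section{IFFL controllers with arbitrary self-feedback}

Let $g$ be admissible. Write $\beta=b/c$, $r=a+\lambda$, $q=cp$, and
\[
N(y)=\kappa y+\beta g(y),\qquad \varphi(y)=\beta g(y)+g'(y),\qquad F(y)=e^{\beta y}g(y),
\]
so that $F'=e^{\beta y}\varphi$. As in \cite{S16}, the pair $(q,y)$ obeys a closed system:
\begin{equation}\label{qy}
\dot q=q(r-\kappa y-\beta q),\qquad \dot y=q-g(y).
\end{equation}
Its positive equilibria are the points $(g(\yb),\yb)$ with $N(\yb)=r$. The Jacobian at such a point has
\begin{equation}\label{jac}
\text{trace}=-\varphi(\yb),\qquad \text{determinant}=g(\yb)N'(\yb).
\end{equation}

Suppose that $N'>0$ on $(0,\infty)$. We then set $\yb=N^{-1}(\max\{0,r\})$, and say that the loop is \emph{convergent at $\lambda$} if every solution of \eqref{sys} satisfies
\[
y(t)\to\yb,\qquad p(t)\to g(\yb)/c,\qquad \dot u(t)/u(t)\to\bar v:=\lambda-\kappa\yb .
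\]
This property determines the fate of $u$. If $\lambda\le0$ then $\bar v<0$. If $\lambda>0$, then $\bar v$ has the sign of $N(\lambda/\kappa)-r=\beta g(\lambda/\kappa)-a$. So convergence at $\lambda$ gives
\begin{equation}\label{fate}
\lim_{t\to\infty}u(t)=
\begin{cases}
0&\text{if }\lambda\le0\text{ or }b\,g(\lambda/\kappa)<ac,\\
\infty&\text{if }\lambda>0\text{ and }b\,g(\lambda/\kappa)>ac .
\end{cases}
\end{equation}
For $g(y)=\delta y$ these are the conclusions of \cite[Theorem 1]{S16}. In the remaining case $b\,g(\lambda/\kappa)=ac$, if $\varphi(\yb)>0$, then $\dot u/u$ decays exponentially and $u$ has a finite positive limit.

By \eqref{jac}, we should expect to need $\varphi\ge0$. We now show that nothing more is needed.

\subsection{The convergence criterion}

\begin{lemma}\label{omega}
Solutions of \eqref{qy} are bounded. If $r\le0$ they tend to $(0,0)$. If $r>0$ their omega-limit sets lie in the open quadrant.
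\end{lemma}

\begin{proof}
We have $\dot q\le q(r-\beta q)$. So $q$ is bounded, and then so is $y$, since $g\to\infty$. If $r\le0$ then $q\to0$. Hence $y\to0$, because $g$ is bounded away from zero on each $[\varepsilon,\infty)$.

Let $r>0$. An omega-limit set $\Omega$ is compact and invariant. It contains no point $(0,y)$ with $y>0$, whose backward orbit is unbounded. It contains no point $(q,0)$ with $q>0$, whose backward orbit leaves the quadrant. Suppose that $(0,0)\in\Omega$, and take a square $[0,\varepsilon]^2$ on which $\dot q\ge rq/2$. The solution leaves this square after each visit, and returns arbitrarily close to the origin. Since $q$ increases in the square, the solution must enter through the side $y=\varepsilon$ with arbitrarily small $q$. Then $(0,\varepsilon)\in\Omega$, a contradiction.
\end{proof}

The variable $w=\ln q+\beta y$ puts \eqref{qy} in Li\'enard form:
\begin{equation}\label{lien}
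\dot y=e^{-\beta y}\bigl(e^w-F(y)\bigr),\qquad \dot w=r-N(y).
\end{equation}

\begin{theorem}\label{t1}
Fix $a,b,c>0$ and an admissible $g$. The following are equivalent:
\begin{enumerate}
\item[(i)] $b\,g(y)+c\,g'(y)\ge0$ for all $y>0$.
\item[(ii)] For all $\kappa>0$, all $\lambda$, and all solutions of \eqref{sys}, $(p(t),y(t))$ has a limit.
\end{enumerate}
For any fixed $\kappa$ such that $N'>0$ on $(0,\infty)$, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The loop is convergent at every $\lambda$ (and so \eqref{fate} holds).
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), which says that $\varphi\ge0$. By Lemma~\ref{omega} we may take $r>0$. Define
\[
W(y,w)=\int_0^ye^{\beta s}(N(s)-r)\,ds+e^w-F(y)-F(y)\bigl(w-\ln F(y)\bigr).
\]
Then $W_w=e^w-F$ and $W_y=e^{\beta y}(N-r)-F'\cdot(w-\ln F)$. Along \eqref{lien} this gives
\[
\dot W=-\varphi(y)\,\bigl(e^w-F(y)\bigr)\bigl(w-\ln F(y)\bigr)\le0 .
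\]
By Lemma~\ref{omega} and LaSalle's invariance principle, $\varphi(y)\dot y=0$ along each orbit in an omega-limit set $\Omega$. So $F(y(t))$ is constant on such an orbit. The function $F$ is analytic, nonconstant and nondecreasing, hence strictly increasing. Thus $y$ and $q=g(y)$ are constant on the orbit, and $\Omega$ consists of positive equilibria. These are isolated, since $N$ is analytic and nonconstant. As $\Omega$ is connected, it is a single point. This proves (ii), and also (iii) when $N'>0$.

Conversely, suppose that $\varphi(\eta)<0$ for some $\eta>0$, and choose $\lambda$ with $r=N(\eta)$. If $N'>0$, then $(g(\eta),\eta)$ is the only positive equilibrium, and it is a source by \eqref{jac}. By Lemma~\ref{omega}, no other solution of \eqref{qy} has a limit, so (iii) fails. To see that (ii) fails, note that $(g(y)-g(\eta))/(y-\eta)$ is bounded below. For large $\kappa$ we therefore have $N'(\eta)>0$ and $N(y)\ne N(\eta)$ for $y\ne\eta$, and the same argument applies.
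\end{proof}

\begin{corollary}\label{four}
Let $g$ be given by \eqref{hill} with $V<V_n$, and suppose that $\varphi\ge0$ and $N'>0$. Then $g(\theta)=ac/b$ has at most three positive roots. If it has three, $\theta_1<\theta_2<\theta_3$, then for every solution
\[
u(t)\to0\ \text{ if }\ \frac\lambda\kappa\in(-\infty,\theta_1)\cup(\theta_2,\theta_3),\qquad
u(t)\to\infty\ \text{ if }\ \frac\lambda\kappa\in(\theta_1,\theta_2)\cup(\theta_3,\infty).
\]
\end{corollary}

\begin{proof}
For $V>0$, $g$ is strictly concave and then strictly convex, so $g'$ has at most two zeros. By Rolle's theorem there are at most three roots, and if there are three they are simple. Now use \eqref{fate}.
\end{proof}

\begin{example}
The simulations in \cite{S16} use $n=2$, $\delta=K=b=1$, $a=0.8$, $c=0.1$, $V=1.95$ and $\kappa=20$. Here $\beta=10$ and $g'>-0.3$, so $N'>17$. For $y\ge1$ we have $g'>0$, and for $0<y\le1$,
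\[
\frac{g'}g=\frac{1-y^2}{y(1+y^2)}+\frac{2y-V}{y^2-Vy+1}\ \ge\ -\frac1{\sqrt{1-V^2/4}}\ >\ -5 .
\]
So $\varphi>0$, and the four zones hold for all initial states. The thresholds are $20\theta_i$, where $\theta_i^3-2.03\,\theta_i^2+\theta_i-0.08=0$. They are approximately $1.98$, $12.29$ and $26.33$.
\end{example}

\section{Local and global stability for Hill exponent two}

If $\varphi$ changes sign, convergence fails for some growth rates. For $n=2$ and sufficient gain, we can say which ones.

\begin{theorem}\label{t2}
Let $g$ be given by \eqref{hill} with $n=2$ and $V<2\delta K$. Suppose that
\begin{equation}\label{gain}
\min_{y\ge0}N'(y)=\kappa+\frac bc\Bigl(\delta-\frac{3\sqrt3\,V}{8K}\Bigr)\ \ge\ \frac{8\delta}K .
\end{equation}
Then the loop is convergent at $\lambda$ if and only if $b\,g(\yb)+c\,g'(\yb)\ge0$.

The remaining values of $\lambda$ form a bounded open interval, possibly empty. For these values, every nonconstant solution of \eqref{qy} approaches a periodic orbit, and
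\begin{equation}\label{rate}
\lim_{t\to\infty}\frac{\ln u(t)}t=\frac bc\av{g(y)}-a,
\end{equation}
where $\av{\cdot}$ is the time average over that orbit.
\end{theorem}

The proof needs a criterion that excludes periodic orbits, and some estimates on $g$.

\subsection{Excluding periodic orbits}

For admissible $g$ with $N'>0$, and for $r>0$, let
\[
Z(y)=\int_{\yb}^ye^{\beta s}(N(s)-r)\,ds .
\]
Call $(y_1,y_2)$ a \emph{balanced pair} if $0<y_1<\yb<y_2$ and $Z(y_1)=Z(y_2)$.

\begin{lemma}\label{fil}
If $\varphi(\yb)\ge0$ and $F(y_1)<F(y_2)$ for every balanced pair, then the positive equilibrium is globally asymptotically stable in the open quadrant.
\end{lemma}

\begin{proof}
A periodic orbit of \eqref{lien} surrounds the equilibrium and crosses $y=\yb$ exactly twice, at heights $w_-<\ln F(\yb)<w_+$. Its left and right arcs are graphs over $[w_-,w_+]$. Let $Z_1(w)$ and $Z_2(w)$ be the values of $Z$ on these arcs. Then
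\[
\frac{dZ_i}{dw}=F_i(Z_i)-e^w,\qquad Z_i(w_\pm)=0,
\]
where $F_i$ is $F$ written as a function of $Z$ on the corresponding side of $\yb$. By hypothesis, $F_1(Z)<F_2(Z)$ for $Z>0$ whenever both are defined.

Near either endpoint, the inverse functions solve $dw/dZ=1/(F_i(Z)-e^w)$. The right side is continuous, Lipschitz in $w$, and no larger for $i=2$ than for $i=1$. The comparison theorem gives $Z_2\ge Z_1$ near $w_-$ and $Z_2\le Z_1$ near $w_+$. This is impossible, because $Z_2-Z_1$ has positive derivative at each of its zeros in $(w_-,w_+)$.

So there are no periodic orbits. By Lemma~\ref{omega} and the Poincar\'e--Bendixson theorem, every omega-limit set contains the equilibrium. If $\varphi(\yb)>0$, it is a sink and we are done. If $\varphi(\yb)=0$, nearby orbits wind around it and the return map has no nontrivial fixed point, so it attracts or repels. It cannot repel, as it lies in the omega-limit sets of other orbits.
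\end{proof}

\subsection{Estimates for the Hill function}

Take $n=2$, $\delta=K=1$ and $0<V<2$, and put $y_*=1/\sqrt3$. Then
\[
g'=1-\frac{2Vy}{(1+y^2)^2},\qquad g''=\frac{2V(3y^2-1)}{(1+y^2)^3},\qquad g'''=\frac{24Vy(1-y^2)}{(1+y^2)^4}.
\]
Thus $g'$ decreases up to $y_*$ and increases afterwards, $g'>-0.3$, and $g''\le V/2<1$. Also $g'>0$ on $[0,2/7]\cup[1,\infty)$. On $(0,y_*)$ we have
\begin{equation}\label{ratio}
\frac{g'''}{|g''|}=\frac{12y}{1+y^2}\cdot\frac{1-y^2}{1-3y^2}\ \ge\ 12y,
\end{equation}
and this ratio increases from $0$ to $\infty$. Moreover,
\begin{equation}\label{third}
g'''(y)\ge3V(1-y)\qquad\text{for }y\ge2/7 .
\end{equation}
Indeed, $g'''$ equals $3V(1-y)$ times $8y(1+y)/(1+y^2)^4$. The last factor is at most $1$ for $y\ge1$. It is at least $1$ on $[2/7,1]$, being log-concave there and at least $1$ at both ends.

Let $m=-g'/g$, so that $\varphi=g\cdot(\beta-m)$ and $m'=m^2-g''/g$.

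\begin{lemma}\label{shape}
If $\varphi$ takes a negative value, there are $2/7<\eta_1<\eta_2<1$ with $\varphi<0$ on $(\eta_1,\eta_2)$ and $\varphi>0$ outside $[\eta_1,\eta_2]$. Also $m'(\eta_1)>0$ and $\eta_2>y_*$.
\end{lemma}

\begin{proof}
The set where $m>0$ is an interval in $(2/7,1)$, at whose ends $m$ vanishes. At a critical point of $m$ in this interval, $g''=m^2g>0$, and so $m''=-(g'''+mg'')/g<0$. Hence there is exactly one critical point, with $m'>0$ before it and $m'<0$ after it. This gives $\eta_1$ and $\eta_2$. Finally, $m'(\eta_2)<0$ forces $g''(\eta_2)>0$.
\end{proof}

\begin{lemma}\label{est}
At a point $y$ where $g'(y)<0$:
\begin{enumerate}
\item[(a)] $g'^2\le Vg$;
\item[(b)] if $y\le y_*$, then $m<8y$;
\item[(c)] if $y\le0.68$, then $y\,g\,m'\le3/4$;
\item[(d)] if $y\ge0.68$, then $m'\le0.753\,m^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $2/7<y<1$. For (a), put $s=-2g'/V$ in $0<g(y+s)\le g+g's+Vs^2/4$.

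Let hats denote the functions obtained with $V=2$:
\[
\hat g=\frac{y(1-y)^2}{1+y^2},\qquad \hat m=\frac2{1-y}+\frac{2y}{1+y^2}-\frac1y .
\]
Raising $V$ increases $-g'$ and decreases $g$, so $m\le\hat m$. Then (b) follows from
\[
\frac{\hat m}y=\Bigl(\frac2y-\frac1{y^2}\Bigr)+\frac2{1-y}+\frac2{1+y^2}<1+5+2 .
\]

For (c), write $h=y^2/(1+y^2)$. The quantity
\[
\frac{gm'}V=\frac{(h'-1/V)^2}{y/V-h}+h''
\]
increases as $V$ is raised to $2$. Since $\hat m'>0$, we get $gm'\le\hat g\hat m'$. Using $y(1-y)\le1/4$,
\begin{align*}
(1+y^2)\,y\,\hat g\,\hat m'&=2y^2+(1-y)^2+\frac{2y^2(1-y)^2(1-y^2)}{(1+y^2)^2}\\
&\le2y^2+(1-y)^2+\frac{1-y^2}8=\frac34(1+y^2)+\frac{17y^2-16y+3}8 .
\end{align*}
The last quadratic is negative at $2/7$ and at $0.68$, hence in between.

For (d), $g''$ increases on $[0.68,1]$ and $g''(0.68)>0.247\,V$. By (a), $m'/m^2=1-gg''/g'^2\le1-g''/V\le0.753$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

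By Remark~\ref{scale} we take $\delta=K=1$, so that $N'\ge8$. If $r\le0$, then $\varphi(\yb)=\varphi(0)=1$ and Lemma~\ref{omega} applies. If $\varphi\ge0$ everywhere, Theorem~\ref{t1} applies. So assume that $r>0$ and that $\eta_1,\eta_2$ are as in Lemma~\ref{shape}. Since $g'$ takes negative values, $\kappa>8$.

\medskip\noindent\emph{Case 1: $\eta_1<\yb<\eta_2$.}
This case corresponds to a bounded open interval of values of $\lambda$. The equilibrium is a source. By Lemma~\ref{omega} and Poincar\'e--Bendixson, every other solution approaches a periodic orbit. Then $t^{-1}\ln u\to\lambda-\kappa\av y$. Averaging the equation for $w$ gives $\kappa\av y+\beta\av g=a+\lambda$, and \eqref{rate} follows.

\medskip
In the other two cases $\varphi(\yb)\ge0$. By Lemma~\ref{fil}, it is enough to show that $F(y_1)<F(y_2)$ for a given balanced pair.

\medskip\noindent\emph{Case 2: $\yb\ge\eta_2$.}
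Write $\eta=\eta_2$. Since $F$ increases on $[\eta,\infty)$, we may assume that $y_1<\eta$. Let $z_1=\max\{y_1,\eta_1\}$. Because $r\ge N(\eta)$, the integral of $e^{\beta y}(N-N(\eta))$ is nonnegative over $[y_1,y_2]$, and therefore also over $[z_1,y_2]$. So it vanishes over $[z_1,z_2]$ for some $z_2\in(\eta,y_2]$. We have $F(y_1)\le F(z_1)$ and $F(z_2)\le F(y_2)$.

Let $\E$ denote expectation for the probability density $f$ proportional to $e^{\beta y}$ on $[z_1,z_2]$ and zero elsewhere. We know that $\E N=N(\eta)$. It suffices to show that $\E\varphi>0$, which means $F(z_1)<F(z_2)$.

Let $R_0$ and $R_1$ be the remainders of the first-order Taylor expansions at $\eta$ of $g$ and $g'$. Then
\[
N-N(\eta)=N'(\eta)(y-\eta)+\beta R_0,\qquad \varphi=\varphi'(\eta)(y-\eta)+\beta R_0+R_1 .
\]
Taking expectations and using $N'-\varphi'=\kappa-g''$, we obtain
\begin{equation}\label{means}
\E y-\eta=-\frac{\beta\,\E R_0}{N'(\eta)},\qquad
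\E\varphi=\E R_1+\beta\,\frac{\kappa-g''(\eta)}{N'(\eta)}\,\E R_0 .
\end{equation}
For $y\ge\eta$ we have $R_0\ge0$ by convexity. For $\eta_1\le y\le\eta$, the inequality $F(y)\ge F(\eta)$ gives
\[
g(y)\ge g(\eta)e^{-\beta(y-\eta)}\ge g(\eta)\bigl(1-\beta(y-\eta)\bigr)=g(\eta)+g'(\eta)(y-\eta),
\]
so again $R_0\ge0$. Thus \eqref{means} yields $\mu:=\E y\le\eta$ and $\E\varphi\ge\E R_1$.

By \eqref{third}, $g'''(s)>3V(\eta-s)$ for $s\ge\eta_1$. Hence, for $y\ge\eta_1$ with $y\ne\eta$,
\[
R_1(y)=\int_\eta^y(y-s)g'''(s)\,ds>-\frac V2(y-\eta)^3\ge-\frac V2(y-\mu)^3 .
\]
It remains to see that $\E(y-\mu)^3\le0$. Since $f$ increases on its support, $\ell:=z_2-\mu\le\mu-z_1$. So $d(s)=f(\mu+s)-f(\mu-s)$ is nonnegative for $0<s<\ell$ and nonpositive for $s>\ell$. As $\int_0^\infty s\,d(s)\,ds=0$,
\[
\E(y-\mu)^3=\int_0^\infty s(s^2-\ell^2)\,d(s)\,ds\le0 .
\]

\medskip\noindent\emph{Case 3: $\yb\le\eta_1$.}
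Now write $\eta=\eta_1$, so that $\beta=m(\eta)$. Define
\[
\alpha=\frac{g(\eta)m'(\eta)}{N'(\eta)}>0,\qquad T=\varphi+\alpha\,(N-N(\eta)).
\]
Then $T(\eta)=T'(\eta)=0$ and $T''=g'''+(1+\alpha)\beta g''$. Since the ratio in \eqref{ratio} increases from $0$ to $\infty$, there is $y_c\in(0,y_*)$ with $T''<0$ on $(0,y_c)$ and $T''>0$ on $(y_c,1)$.

We have $y_c<\eta$. This is clear if $\eta\ge y_*$. Otherwise Lemma~\ref{est}(c) gives $\alpha\le3/(32\eta)<1/2$. Then (b) gives $(1+\alpha)\beta<12\eta$, and $T''(\eta)>0$ by \eqref{ratio}.

It follows that $T>0$ on $[y_c,1]\setminus\{\eta\}$. By concavity on $[0,y_c]$, the set where $T<0$ in $[0,1]$ is an initial interval $[0,y_0)$, possibly empty. We claim that
\begin{equation}\label{tail}
\int_0^\eta e^{\beta y}T(y)\,dy\ge0 .
\end{equation}
Evaluating all functions at $\eta$, put
\[
X=\frac N{\eta N'}=1+\frac{|g'|\,(m+1/\eta)}{N'} .
\]
If $\eta\le y_*$, the last numerator is at most $0.3\,(8y_*+3.5)<2.52$, by (b). If $\eta\ge y_*$, it is at most $2+0.3\sqrt3<2.52$, by (a). So $X\le1.315$.

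If $\eta\le0.68$, then (c) gives $T(0)=1-\alpha N(\eta)=1-X\eta\,g(\eta)m'(\eta)>0$. So $T\ge0$ on $[0,1]$ and \eqref{tail} holds. If $\eta\ge0.68$, we use that $N(y)/y$ decreases on $(0,1]$. This gives $N(\eta)-N(y)\le(\eta-y)N(\eta)/\eta$ for $y\le\eta$. Therefore, by (d),
\begin{align*}
\int_0^\eta e^{\beta y}T\,dy&\ge F(\eta)-\frac{\alpha N(\eta)}\eta\int_{-\infty}^\eta e^{\beta y}(\eta-y)\,dy\\
&=F(\eta)\Bigl(1-X\frac{m'(\eta)}{m(\eta)^2}\Bigr)\ge F(\eta)(1-1.315\cdot0.753)>0 .
\end{align*}
This proves \eqref{tail}. Together with the sign pattern of $T$, it shows that $\int_{y_1}^ze^{\beta y}T\,dy>0$ whenever $\eta<z\le1$.

If $y_2\le\eta$, then $F(y_1)<F(y_2)$ by monotonicity. Otherwise let $z=\min\{y_2,\eta_2\}$, so that $F(z)\le F(y_2)$. Because $r\le N(\eta)$, the integral of $e^{\beta y}(N-N(\eta))$ is nonpositive over $[y_1,y_2]$, and therefore also over $[y_1,z]$. Hence
\[
F(y_2)-F(y_1)\ge\int_{y_1}^ze^{\beta y}\varphi\,dy\ge\int_{y_1}^ze^{\beta y}T\,dy>0 .
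\]
This completes the proof.\qed

\section{The effect of oscillations}

Let $g$ be admissible, let $N'>0$, and let $\eta>0$ be a simple zero of $\varphi$. We use $\yb$ as a parameter in place of $r=N(\yb)$. By \eqref{jac}, a pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed at $\yb=\eta$. Under these conditions, Hopf's theorem \cite{MM} provides periodic orbits that shrink to the equilibrium while $\yb\to\eta$. Define, at $\eta$,
\[
L=N'\varphi''-N''\varphi'=N'g'''+\beta g''(\kappa-g'').
\]

\begin{lemma}\label{hopf}
Along any sequence of periodic orbits that shrink to $(g(\eta),\eta)$ while $\yb\to\eta$, we have
\[
\varphi(\yb)=-\Bigl(\frac L{4N'}+o(1)\Bigr)\sigma^2,\qquad
\av g=g(\yb)+\Bigl(\frac{\kappa g''}{2N'}+o(1)\Bigr)\sigma^2 ,
\]
where $\sigma^2=\av{(y-\yb)^2}$, and $N'$ and $g''$ are evaluated at $\eta$.
\end{lemma}

\begin{proof}
Let $z=y-\yb$. From $\av N=N(\yb)$ we get $\av z=-(\beta g''/(2N')+o(1))\sigma^2$. Inserting this in the Taylor expansion of $\av g$ gives the second formula.

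Let $\gamma=\varphi'(\yb)/N'(\yb)$ and $\Theta=F-F(\yb)-\gamma Z$. Expanding $\Theta'=e^{\beta y}(\varphi-\gamma(N-r))$ at $\yb$ gives
\[
e^{-\beta\eta}\,\Theta=(1+o(1))\,\varphi(\yb)\,z+\Bigl(\frac L{6N'}+o(1)\Bigr)z^3 .
\]
Along solutions, $d(e^{-\gamma w}Z)=e^{-\gamma w}(\Theta+F(\yb)-e^w)\,dw$. Integrating over a period yields $\av{e^{-\gamma w}\,\Theta\cdot(N-r)}=0$, and hence
\[
(1+o(1))\,\varphi(\yb)\,\sigma^2+\Bigl(\frac L{6N'}+o(1)\Bigr)\av{z^4}=0 .
\]
After centering and division by their diameters, the orbits converge to an orbit of the linearized system, on which $z$ is sinusoidal. So $\av{z^4}=(3/2+o(1))\sigma^4$, and the first formula follows.
\end{proof}

\subsection{The hypotheses of Theorem~\ref{t2}}

\begin{proposition}\label{sharp}
Suppose that $n>2$ and $C>0$, or that $n=2$ and $0<C<1$. Then there are parameters with $V<V_n$ and $N'\ge C\delta/K$ for which \eqref{qy} has both an exponentially stable positive equilibrium and a periodic orbit.
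\end{proposition}

\begin{proof}
Take $\delta=K=1$. For $V=V_n$, direct differentiation at $\eta_0=(n-1)^{1/n}$ gives
\[
g=g'=0,\qquad g''>0,\qquad g'''=-(n-2)\,g''/\eta_0 .
\]
So $\eta_0$ is a simple zero of $\varphi$, and there
\[
L=g''\Bigl[\kappa\Bigl(\beta-\frac{n-2}{\eta_0}\Bigr)-\beta g''\Bigr].
\]
If $n>2$, take $\beta=(n-2)/\eta_0$ and $\kappa$ large. If $n=2$, then $L=\beta(\kappa-1)$, and we take $C<\kappa<1$ and $\beta$ small. In both cases $L<0$, and $N'\ge C$ for all $V\le V_n$. The simple zero and the sign of $L$ persist for $V$ slightly below $V_n$. By Lemma~\ref{hopf}, small periodic orbits then occur with $\varphi(\yb)>0$.
\end{proof}

\begin{remark}
The bound $V<2\delta K$ is also needed. If it fails, then $g(K)\le0$ and the region $y\ge K$ is forward invariant. Solutions in that region cannot reach the stable equilibrium that lies near the origin for small $r>0$.
\end{remark}

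\subsection{Six zones of elimination and proliferation}

\begin{theorem}\label{t3}
There are parameters satisfying the hypotheses of Theorem~\ref{t2}, and nonempty open intervals $I_1<\dots<I_6$ of positive growth rates, such that:
\begin{itemize}
\item for $\lambda\in I_1\cup I_3\cup I_5$, every solution has $u(t)\to0$;
\item for $\lambda\in I_2\cup I_6$, every solution has $u(t)\to\infty$;
\item for $\lambda\in I_4$, every solution with nonconstant $(p,y)$ has $u(t)\to\infty$, although $\bar v<0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $n=2$, $\delta=K=1$, $\kappa=20$ and $\beta=\hat m(9/10)=19.883\ldots$. Then $N'>14$ for all $V\le2$. For $V=2$, the point $9/10$ is a simple zero of $\varphi$. The relevant quantities there are rational numbers, with rounded values
\[
g''=0.9646,\quad g'''=0.7648,\quad N'=18.034,\quad m'=201.35,\quad L=378.9 .
\]
Thus $2\kappa g''>38.5$ and $\beta L/m'<37.5$. By continuity we may fix $V<2$ so that, at $\eta=\eta_1$,
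\[
L>0\qquad\text{and}\qquad\Delta:=2\kappa g''-\beta L/m'>0 .
\]

We first show that \emph{all} periodic orbits shrink to the equilibrium as $\yb\downarrow\eta$. They lie in a fixed compact set, since on each of them $q\le r/\beta$, and $g(y)=q$ where $y$ is largest. A Hausdorff limit of such orbits is compact and invariant for the system with $\yb=\eta$. It contains a point with $y=\eta$ and $q\ge g(\eta)$, so by Theorem~\ref{t2} it contains the equilibrium. The orbits therefore pass arbitrarily close to the equilibrium. The eigenvalues there are nonreal, so each orbit completes a turn, and closes up, while staying close.

Lemma~\ref{hopf} now applies to every such sequence of orbits. At $\eta$ we have $\varphi'=-gm'$ and $g'=-\beta g$, so
\[
\yb-\eta=\Bigl(\frac L{4N'gm'}+o(1)\Bigr)\sigma^2,\qquad
\av g-g(\eta)=\Bigl(\frac\Delta{4N'}+o(1)\Bigr)\sigma^2 .
\]
Hence there is $k>0$ such that, for all small $\varepsilon>0$, every periodic orbit with $\yb\in(\eta+\varepsilon,\eta+2\varepsilon)$ has $\av g\ge g(\eta)+2k\varepsilon$.

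Let $\zeta_1<\eta_1$ and $\zeta_2>\eta_2$ be the points of local maximum and local minimum of $g$. System \eqref{qy} depends on $a$ and $\lambda$ only through $r$, so we may still choose $a$. Set $a/\beta=g(\eta)+k\varepsilon$, with $\varepsilon$ so small that $a/\beta<g(\zeta_1)$ and $\eta+2\varepsilon<\eta_2$. The growth rate $\lambda=N(\yb)-a$ increases with $\yb$ and vanishes at some $\yb_0\in(0,\zeta_1)$. Also $\bar v=\beta g(\yb)-a$.

Let $I_1,\dots,I_6$ correspond, in order, to $\yb$ slightly above $\yb_0$, near $\zeta_1$, slightly below $\eta$, in $(\eta+\varepsilon,\eta+2\varepsilon)$, near $\zeta_2$, and large. On $I_1,I_2,I_3,I_5,I_6$ the loop is convergent by Theorem~\ref{t2}, and $\bar v$ has signs $-,+,-,-,+$. On $I_4$ we have $\bar v<0$, but the limit in \eqref{rate} is at least $\beta k\varepsilon>0$.
\end{proof}

\begin{remark}
Two questions are left open. The best constant in \eqref{gain} lies between $1$ and $8$, by Proposition~\ref{sharp}, but we have not found it. We also have not determined whether the periodic orbit in Theorem~\ref{t2} is always unique.
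\end{remark}

\end{document}
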